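\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Flc}{\mathcal{F}_{lc}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}

\begin{document}

\title{\bf Testing Log-concavity of a Distribution Function with Interval-censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test whether the distribution function of an event time is log-concave, given mixed-case interval-censored data on $n$ subjects under independent censoring. The level of the proposed test is guaranteed at every sample size and for arbitrary inspection times. Its power is analysed without smoothness assumptions. Let $\bar m$ be the average number of inspections, and let $S$ be an explicit measure of the number of time scales that they occupy. If $\bar m\le n^\gamma$ for a fixed $\gamma<1/3$, the test detects every alternative whose average total variation distance from the null hypothesis exceeds a multiple of
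\[
(\log n)\,\min\{(\bar mS/n^2)^{1/5},\,(\bar m/n)^{1/3}\}.
\]
In the worst case over inspection schemes, this is optimal up to logarithmic factors, jointly in $n$, $\bar m$ and $S$. For regular schemes with boundedly many inspections or periodic follow-up, the logarithms disappear and the minimax rate is exactly $(\bar m/n^2)^{1/5}$. For equally spaced current status data this rate is $n^{-2/5}$, whereas the likelihood ratio test with a nonrandom critical value cannot improve on $n^{-1/3}$. Under the same condition on $\bar m$, we also obtain an error bound for the log-concave maximum likelihood estimator that remains valid when log-concavity fails.
\end{abstract}

\noindent{\it Keywords:} goodness of fit; interval censoring; minimax separation rate; oblivious routing; shape constraint.

\section{Introduction}
In many follow-up studies, the status of a subject is recorded only at occasional visits, so that an event can be located no more precisely than between two of them \citep{sun2006}. Let $X_1,\ldots,X_n$ be independent event times with distribution function $F_0$ on $(0,\infty)$. Subject $i$ is inspected at $m(i)\ge1$ times
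\[
0=:T_{i0}<T_{i1}<\ldots<T_{i,m(i)}<T_{i,m(i)+1}:=\infty,
\]
and we learn which interval $(T_{i,j-1},T_{ij}]$ contains $X_i$. This is the mixed-case model of \citet{schick2000}, and $m(i)\equiv1$ gives current status data. We call the collection of all inspection times the \emph{scheme} and treat it as fixed. Random schemes that are independent of the event times are covered by conditioning.

The unconstrained nonparametric maximum likelihood estimator (MLE) $\hat F_{un}$ converges at rate $n^{-1/3}$ in the current status model \citep{groeneboom1992}. Concavity of $F_0$ improves this to $n^{-2/5}$, up to a logarithm \citep{dumbgen2004}. \citet{chu2024} proposed the weaker assumption that $F_0$ belongs to the class $\Flc$ of log-concave distribution functions. This class contains the concave distribution functions, those with a log-concave density, and the usual parametric survival models. They proved that the log-concave MLE $\hat F_{lc}$ exists, is unique and is consistent. To check the assumption they suggested plotting $\hat F_{lc}$ over $\hat F_{un}$, and they posed the construction of a goodness-of-fit test as an open problem.

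There is a reason to doubt that a useful test exists. Any departure from log-concavity of larger order than $n^{-2/5}$ destroys the rate that the constraint is meant to deliver. Yet the departure may still be far smaller than the error of $\hat F_{un}$, and an alternative need not be smooth, or even continuous. We therefore ask how small a departure can be detected, and how the answer depends on the scheme.

Let $\bar m$ be the average of the $m(i)$. Let $S\ge1$ be the spread of the scheme, defined in \eqref{eq:S} as an effective number of dyadic time scales. Departures are measured by the total variation distance between the laws of a subject's data, averaged over subjects. For $\bar m\le n^\gamma$ with a fixed $\gamma<1/3$, the answer is given by
\begin{equation}\label{eq:rate}
r_n:=r(n,\bar m,S),\qquad r(n,m,\ell):=\min\left\{\left(\frac{m\ell}{n^2}\right)^{1/5},\left(\frac mn\right)^{1/3}\right\},
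\end{equation}
in the following sense.
\begin{enumerate}[(I)]
\item For every such scheme, a test with guaranteed finite-sample level detects all departures larger than a multiple of $r_n\log n$. The logarithm can be dropped if the $m(i)$ are bounded or the follow-up is periodic.
\item For every such scheme that is regular in the sense of Section \ref{sect:lower}, no test detects all departures larger than a small multiple of $(\bar m/n^2)^{1/5}$. This is therefore the exact minimax rate for regular schemes that are bounded or periodic.
\item Throughout the range of $\bar m$ and $S$, there are schemes for which no test detects all departures larger than a small multiple of $r_n/(\log n)^2$.
\end{enumerate}
For regular current status data, in particular, log-concavity can be checked at resolution $n^{-2/5}$. We show that, with equally spaced inspections, the likelihood ratio of $\hat F_{un}$ to $\hat F_{lc}$ does not achieve this with any nonrandom critical value.

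Tests of shape constraints are well developed for uncensored data; see \citet{dumbgen2001} and \citet{baraud2005} for regression, and \citet{dunn2021} and \citet{chan2022} for densities. \citet{benjrada2026} treat concave distribution functions under measurement error. Our analysis builds on the minimax theory of chi-square tests \citep{ingster2003}. That a null hypothesis of small entropy can be tested as easily as a simple one was shown in regression by \citet{gayraud2005}, and a related principle for discrete distributions is due to \citet{acharya2015}. These works suggest the exponent $2/5$ for regular current status data. The moment-matching method behind (III) is that of \citet{juditsky2002} and \citet{blanchard2018}. We are not aware of earlier minimax results for testing a shape constraint with mixed-case data.

The particular difficulty of such data is that every subject has a different partition of the time axis. The partitions must be pooled into few statistics without losing the signal. We do this by viewing the scheme as a network and applying the oblivious routing theorem of \citet{racke2008}.

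Section \ref{sect:test} constructs the test and gives its level and power. Section \ref{sect:lower} contains the lower bounds and the comparison with the likelihood ratio. Section \ref{sect:inference} derives an error bound for the log-concave MLE, and Section \ref{sect:discussion} discusses what remains open. All proofs are in the appendices.

\section{Testing for log-concavity}\label{sect:test}
Throughout, $n\ge2$. An \emph{outcome} is a pair $e=(i,j)$ with $1\le j\le m(i)+1$. It has interval $I_e=(L_e,R_e]:=(T_{i,j-1},T_{ij}]$ and weight $\lambda(e):=1/n$. Let $\mathcal E$ be the set of outcomes, and let $e_i$ be the outcome observed for subject $i$. For a function $g$, write $g(I_e):=g(R_e)-g(L_e)$. Each distribution function $F$ gives a probability vector $P_F(e):=\lambda(e)F(I_e)$ on $\mathcal E$. Our distance is
\[
d_n(F,G):=\frac12\sum_{e\in\mathcal E}|P_F(e)-P_G(e)|,\qquad d_n(F,\Flc):=\inf_{G\in\Flc}d_n(F,G).
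\]
A distance of this form underlies the consistency theory of \citet{dumbgen2006}. Define
\[
M:=\frac1{n\bar m}\sum_{i=1}^n\sum_{j=1}^{m(i)}\delta_{T_{ij}},\qquad
M_n:=\frac1n\sum_{i=1}^n\frac1{m(i)}\sum_{j=1}^{m(i)}\delta_{T_{ij}}.
\]
Then
\begin{equation}\label{eq:compare}
\int|F-G|\,dM_n\le d_n(F,G)\le\bar m\int|F-G|\,dM,
\end{equation}
so $d_n$ dominates the loss used by \citet{chu2024}.

Let $\mathcal T$ be the set of distinct inspection times. The \emph{spread} of the scheme is
\begin{equation}\label{eq:S}
S:=1\vee\max_{x\in\mathcal T}\Big\{\sum_{j\in\mathbb Z}M\big((x+2^j,x+2^{j+1}]\big)^{1/3}\Big\}^{3/2}.
\end{equation}
By H\"older's inequality, $S\le2+\log_2R$, where $R$ is the ratio of the largest to the smallest distance between distinct points of $\mathcal T$. Summing a geometric series shows that $S$ is bounded if, for a constant $A$, we have $\mathcal T\subset(0,A]$, distinct points are at least $n^{-A}$ apart, and $M(J)\le A|J|$ for all intervals of length $|J|\ge n^{-3/4}$.

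The spread controls the size of the null hypothesis. Write $\|\cdot\|_M$ for the norm of $L_2(M)$, and $N(\epsilon,\mathcal G)$ for the number of balls of radius $\epsilon$ in this norm that are needed to cover $\mathcal G$.

\begin{lemma}\label{lem:entropy}
There is a universal constant $C$ such that, for every scheme and $\epsilon>0$,
\[
\log N(\epsilon,\Flc)\le C\min\{(S/\epsilon)^{1/2},\,1/\epsilon\}.
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:A}.\end{proof}

\subsection{Preliminary step}
Put $k:=\lceil(n\bar m^2)^{2/5}\rceil$, $\tau_0:=0$ and $\tau_j:=\min\{t:M((0,t])\ge j/k\}$ for $j=1,\ldots,k$. The \emph{blocks} are those of the sets $(\tau_{j-1},\tau_j)$ and $\{\tau_j\}$ that meet $\mathcal T$. There are at most $2k$ blocks. Each is a single point or has $M$-mass at most $1/k$.

Form a graph whose vertices are the blocks and a root $o$, which represents both $0$ and $\infty$. An outcome $e$ is an edge from the vertex $e^-$ containing $L_e$ to the vertex $e^+$ containing $R_e$. The graph is connected. For a function $\theta$ on the vertices with $\theta(o)=0$, let $\nabla\theta(e):=\theta(e^+)-\theta(e^-)$. For functions on $\mathcal E$, let $\langle a,b\rangle:=\sum_e\lambda(e)a(e)b(e)$.

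A \emph{score} is a function on $\mathcal E$ that depends only on $(e^-,e^+)$. A linear space $W$ of scores is \emph{$B$-admissible}, where $B\ge1$, if $\dim W\le8k$ and, for every $b:\mathcal E\to[-1,1]$, there is $a\in W$ with
\begin{equation}\label{eq:admissible}
\|a\|_\infty\le B\quad\text{and}\quad\langle a,\nabla\theta\rangle=\langle b,\nabla\theta\rangle\ \text{ for all }\theta.
\end{equation}
The space of all scores can have dimension of order $k^2$. The next two lemmas show that a space of dimension $O(k)$, chosen from the scheme alone, suffices to detect any difference between two distribution functions above the resolution $B\bar m/k$.

\begin{lemma}\label{lem:spaces}
A $B$-admissible space exists in each of the following cases:
\begin{enumerate}[(a)]
\item $B=1$, if the follow-up is periodic, meaning that $T_{i,j+1}-T_{ij}$ has a common value for all $i$ and $1\le j<m(i)$;
\item $B=2\max_im(i)$, for every scheme;
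\item $B=C\log(2k+1)$, for every scheme, where $C$ is universal.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:A}.\end{proof}

\begin{lemma}\label{lem:norming}
Let $W$ be $B$-admissible. For any distribution functions $F$ and $G$, there is $a\in W$ with $\|a\|_\infty\le B$ and
\[
\sum_ea(e)\{P_F(e)-P_G(e)\}\ge2d_n(F,G)-8B\bar m/k.
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:A}.\end{proof}

From now on, $W$ is the space from Lemma \ref{lem:spaces} with the smallest available $B$, and $D:=\dim W$. Case (a) includes current status data.

\subsection{The test statistic}
By the theorem of \citet{kiefer1960}, there is a probability vector $\pi$ on $\mathcal E$ such that $\|a\|_\infty^2\le D\sum_e\pi(e)a(e)^2$ for all $a\in W$. Let $\nu:=\pi+\lambda/(\bar m+1)$, which has total mass $2$. Choose a basis $a_1,\ldots,a_D$ of $W$ that is orthonormal in $L_2(\nu)$, and set $\xi(e):=(a_1(e),\ldots,a_D(e))^\top$. In the Euclidean norm,
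\begin{equation}\label{eq:leverage}
|\xi(e)|^2\le D\quad\text{for all }e\in\mathcal E.
\end{equation}
Write $\xi_i:=\xi(e_i)$ and $\bar\xi:=n^{-1}\sum_i\xi_i$. For a distribution function $G$, define
\[
\mu_G:=\E_G\bar\xi,\qquad V_G:=\frac1n\sum_{i=1}^n\Cov_G(\xi_i),\qquad Q_G:=I+V_G,
\]
and the centred chi-square statistic
\[
U(G):=n(\bar\xi-\mu_G)^\top Q_G^{-1}(\bar\xi-\mu_G)-\tr(Q_G^{-1}V_G).
\]
Given $\alpha\in(0,1)$, we reject log-concavity when
\begin{equation}\label{eq:test}
\inf_{G\in\Flc}U(G)>(v_n/\alpha)^{1/2},\qquad v_n:=2D+4D^2/n.
\end{equation}

\begin{theorem}\label{thm:level}
For every scheme and every distribution function $G$, we have $\E_GU(G)=0$ and $\Var_GU(G)\le v_n$. Hence the test \eqref{eq:test} rejects with probability at most $\alpha$ whenever $F_0\in\Flc$.
\end{theorem}
\begin{proof}See Appendix \ref{app:A}.\end{proof}

\subsection{Power}
The following is our main result. It makes no assumption on $F_0$ or on the positions of the inspection times.

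\begin{theorem}\label{thm:power}
Let $\gamma<1/3$ and $\beta\in(0,1)$. There is $C_1=C_1(\beta,\gamma)$ such that, for every scheme with $\bar m\le n^\gamma$ and every distribution function $F_0$, with probability at least $1-\beta$,
\begin{equation}\label{eq:main}
d_n(F_0,G)\le C_1B\big\{r_n+(U(G)_+/n)^{1/2}\big\}\quad\text{for all }G\in\Flc.
\end{equation}
Consequently, there is $C_2=C_2(\alpha,\beta,\gamma)$ such that the test \eqref{eq:test} rejects with probability at least $1-\beta$ whenever $d_n(F_0,\Flc)\ge C_2Br_n$.
\end{theorem}
\begin{proof}See Appendix \ref{app:A}.\end{proof}

For the weaker loss on the left of \eqref{eq:compare}, both the factor $B$ and the condition on $\bar m$ can be removed.

\begin{corollary}\label{cor:thin}
Consider any scheme, and let $S'$ be given by \eqref{eq:S} with $M_n$ in place of $M$. There is a randomized test of level $\alpha$ that rejects with probability at least $1-\beta$ whenever
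\[
\inf_{G\in\Flc}\int|F_0-G|\,dM_n\ge C\min\{(S'/n^2)^{1/5},\,n^{-1/3}\},
\]
where $C$ depends only on $\alpha$ and $\beta$.
\end{corollary}
\begin{proof}See Appendix \ref{app:A}.\end{proof}

\section{Optimality}\label{sect:lower}
In this section, a test is any function $\varphi$ of the data with values in $[0,1]$, interpreted as the probability of rejection.

\subsection{Regular schemes}
A sequence of schemes is \emph{regular} if there are a constant $A$ and a nondegenerate compact interval $K\subset(0,\infty)$ such that, for all large $n$,
\begin{enumerate}[(R1)]
\item $S\le A$, $M(K)\ge1/A$, and $M(J)\le A|J|$ for all intervals $J\subset K$ with $|J|\ge n^{-3/4}$;
\item every inspection in $K$ is at least $1/(A\bar m)$ away from the other inspections of the same subject.
\end{enumerate}
The periodic scheme $T_{ij}=(j-1+i/n)/m$, $j=1,\ldots,m$, is regular. With probability tending to one, the conditions also hold for the design $T_{i1}\sim\mathrm{Unif}(0,1)$, $T_{i2}\sim\mathrm{Unif}(T_{i1},2)$ in the simulations of \citet{chu2024}, with $K=[3/2,7/4]$.

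\begin{theorem}\label{thm:lower1}
Consider a regular sequence of schemes with $\bar m\le n^{1/3}$. Let $F_*\in\Flc$ have a density that is bounded away from zero on a neighbourhood of $K$, and let $\eta>0$. There is $c>0$ such that, for all large $n$ and every test $\varphi$, some distribution function $F$ satisfies
\[
d_n(F,\Flc)\ge c(\bar m/n^2)^{1/5}\quad\text{and}\quad\E_F\varphi\le\E_{F_*}\varphi+\eta.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:B}.\end{proof}

Theorems \ref{thm:power} and \ref{thm:lower1} agree up to constants for regular schemes with bounded $m(i)$, and for regular periodic schemes with $\bar m\le n^\gamma$, $\gamma<1/3$.

\begin{remark}
Theorems \ref{thm:level} and \ref{thm:power} remain true when $\Flc$ is replaced by any subclass, and Theorem \ref{thm:lower1} uses only one null distribution. For the schemes just mentioned, the minimax rate is therefore also $(\bar m/n^2)^{1/5}$ for testing concavity of $F_0$, log-concavity of its density, or the Weibull model.
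\end{remark}

\subsection{General schemes}
When inspections are spread over many time scales, the problem becomes harder, in the way described by \eqref{eq:rate}.

\begin{theorem}\label{thm:lower2}
There are universal constants $c,C>0$ with the following property. Let $\eta>0$ and $n\ge n_0(\eta)$. For every integer $1\le m\le n^{1/3}$ and every $\ell\ge1$, there is a scheme with $m(i)\equiv2m+1$ and $S\le C\ell$ such that, for every test $\varphi$, some distribution function $F$ satisfies
\[
d_n(F,\Flc)\ge\frac{c\,r(n,m,\ell)}{(\log n)^2}\quad\text{and}\quad\E_F\varphi\le\sup_{G\in\Flc}\E_G\varphi+\eta.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:B}.\end{proof}

\subsection{Comparison with the likelihood ratio}
Let $l(F):=\sum_i\log F(I_{e_i})$. A natural formal version of the graphical check is to reject for large values of
\[
\Lambda_n:=\sup_Fl(F)-\sup_{G\in\Flc}l(G)=l(\hat F_{un})-l(\hat F_{lc}).
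\]

\begin{proposition}\label{prop:lr}
Consider current status data with $T_{i1}=1+i/n$. Let $c_n$ be nonrandom, and suppose that the test rejecting when $\Lambda_n>c_n$ has level $\alpha<1$ over $\Flc$. For every sequence $\epsilon_n=o(n^{-1/3})$, there are distribution functions $F_n$, with $d_n(F_n,\Flc)\ge\epsilon_n$ for large $n$, against which its power tends to zero.
\end{proposition}
\begin{proof}See Appendix \ref{app:B}.\end{proof}

If also $n^{2/5}\epsilon_n\to\infty$, then the power of the test \eqref{eq:test} against the same alternatives tends to one.

\section{An error bound for the log-concave MLE}\label{sect:inference}
For any estimator $\hat F$, such as $\hat F_{lc}$, define
\[
\hat\rho:=\inf_{G\in\Flc}\Big[d_n(\hat F,G)+C_1B\big\{r_n+(U(G)_+/n)^{1/2}\big\}\Big].
\]
The link between testing and adaptive confidence sets, for which see \citet{robins2006}, gives the following.

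\begin{corollary}\label{cor:ball}
Suppose that $\bar m\le n^\gamma$ with $\gamma<1/3$.
\begin{enumerate}[(a)]
\item For every distribution function $F_0$, we have $d_n(\hat F,F_0)\le\hat\rho$ with probability at least $1-\beta$.
\item If $F_0\in\Flc$, then $\E\{\hat\rho-d_n(\hat F,F_0)\}_+\le CBr_n$, where $C$ depends only on $\beta$ and $\gamma$.
\item In the setting of Theorem \ref{thm:lower1}, for large $n$, any confidence set with coverage $1-\beta$ for all distribution functions has $d_n$-diameter at least $c(\bar m/n^2)^{1/5}$ with probability at least $1-2\beta-\eta$ under $F_*$.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix \ref{app:B}.\end{proof}

This makes precise one aspect of the trade-off between efficiency and robustness observed by \citet{chu2024}. For a regular scheme with bounded $m(i)$, an estimator that attains accuracy $n^{-2/5}$ at a log-concave $F_0$ can be certified from the data to have accuracy of that order. A faster rate, obtained from a stronger assumption such as a log-concave density or a parametric model, cannot be certified at any $F_*$ covered by Theorem \ref{thm:lower1}.

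\section{Discussion}\label{sect:discussion}
We have given a test of log-concavity that is valid for arbitrary inspection times. For $\bar m\le n^\gamma$ with $\gamma<1/3$, it is minimax up to constants for regular bounded or periodic schemes, and up to logarithms in the worst case over schemes.

Several questions remain. We do not know whether the logarithmic factors in Theorems \ref{thm:power} and \ref{thm:lower2} are needed, and Theorem \ref{thm:power} does not cover $\bar m\ge n^{1/3}$. Particular schemes that violate (R1) or (R2) may permit faster rates. The infimum in \eqref{eq:test} is finite-dimensional, but it is not a convex problem, and we give no efficient algorithm for it. Any feasible $G$, such as a local minimizer started from $\hat F_{lc}$, yields a valid error bound in Section \ref{sect:inference} and may establish that the test accepts. Rejection requires a global lower bound. Finally, although the critical value in \eqref{eq:test} is explicit, we have not evaluated $C_1$ or studied the procedures numerically.

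\appendix
\section{Appendix: Proofs for Section \ref{sect:test}}\label{app:A}
The constants $c$ and $C$ may change from line to line. We repeatedly use
\begin{equation}\label{eq:count}
\sum_e\lambda(e)=\bar m+1,\qquad\sum_e\lambda(e)\{g(L_e)+g(R_e)\}=2\bar m\int g\,dM,
\end{equation}
where $g$ is any function with $g(0)=g(\infty)=0$.

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
The bound $C/\epsilon$ holds for the class of all monotone $[0,1]$-valued functions under any probability measure \citep[Theorem 2.7.5]{vdvw1996}. For the other bound we may assume $\epsilon\le1$. We use a multiscale decomposition of a convex hull, in the manner of \citet{ball1990} and \citet{siegel2024}.

\emph{Step 1: finite convex hulls.} Let $\mathcal K$ be the absolutely convex hull of $q$ functions of norm at most $\sigma$, and put $y:=\sigma/(\epsilon\sqrt q)$. We claim that
\begin{equation}\label{eq:maurey}
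\log N(\epsilon,\mathcal K)\le Cq\min(y,y^{1/4}).
\end{equation}
This is trivial if $\epsilon\ge\sigma$. Otherwise let $p:=\lceil\sigma^2/\epsilon^2\rceil\le2qy^2$. By Maurey's sampling argument \citep{pisier1981}, each point of $\mathcal K$ is within $\sigma/\sqrt p\le\epsilon$ of an average of $p$ signed generators. There are at most $\binom{2q+p}{p}$ such averages. The logarithm of this number is at most both $p\log\{e(1+2q/p)\}$ and $2q\log\{e(1+p/(2q))\}$. These give \eqref{eq:maurey} for $y\le1$ and $y\ge1$, respectively.

\emph{Step 2: interpolation of ramps.} For $x\in\mathcal T$, let $\mathcal H_x$ consist of the $[0,1]$-valued functions that vanish before $x$ and are concave and nondecreasing on $[x,\infty)$. Let $g_0$ be the indicator of $[x,\infty)$, and let $g_s(t):=\min\{(t-x)_+/s,1\}$ for $s>0$. Choose powers of two $u_-<u_+$ such that all positive differences $t-x$, $t\in\mathcal T$, lie in $(u_-,u_+]$. On $\mathcal T$, each member of $\mathcal H_x$ is a convex combination of $0$, $g_0$ and functions $g_s$ with $s\in[u_-,u_+]$.

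Write $M^x(J):=M(x+J)$. For $u\le s\le v$, choose $w\in[0,1]$ with $1/s=w/u+(1-w)/v$. The functions $g_s$ and $wg_u+(1-w)g_v$ agree outside $(x+u,x+v)$, and inside this interval both take values in $[u/v,1]$. Their squared distance is thus at most
\begin{equation}\label{eq:ramp}
(1-u/v)^2M^x((u,v)).
\end{equation}

Call $(2^i,2^{i+1}]$ the $i$th octave, and let $m_i$ be its $M^x$-mass. Define a measure $\omega$ that equals $m_i^{1/3}(2^{-i}\mathrm{Leb}+M^x/m_i)$ on the $i$th octave if $m_i>0$, and vanishes there otherwise. Its total mass is at most $2S^{2/3}$. For $j\ge0$, put $\eta_j:=2^{1-j}S^{2/3}$. Using quantiles of $\omega$, choose at most $2^j+2$ points, including $u_\pm$, so that every open gap between them has $\omega$-mass at most $\eta_j$. Then add the first and the last power of two in the closure of each gap, when these exist.

Each resulting gap $(u,v)$ is of one of two types. If it lies inside an octave with $m_i>0$, then $1-u/v\le\eta_jm_i^{-1/3}$ and $M^x((u,v))\le\eta_jm_i^{2/3}$; if $m_i=0$, its mass is zero. If its endpoints are powers of two, the octaves between them satisfy $\sum m_i^{1/3}\le\eta_j$, so that $M^x((u,v))\le\eta_j^3$. In both cases \eqref{eq:ramp} is at most $\eta_j^3$, and this persists under refinement.

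Taking unions, we obtain nested grids $\Gamma_j$ with at most $C2^j$ points. Let $\Pi_jg_s$ be the above interpolant on $\Gamma_j$. Then $\|g_s-\Pi_jg_s\|_M\le CS2^{-3j/2}$. Since the interpolation is linear in $1/s$ and the grids are nested, $\Pi_jg_s-\Pi_{j-1}g_s$ is a convex combination of the functions $g_u-\Pi_{j-1}g_u$, $u\in\Gamma_j$. Hence
\[
\mathcal H_x\subset\sum_{j\ge0}\mathcal K_j,
\]
where $\mathcal K_j$ is the absolutely convex hull of $C2^j$ functions of norm at most $CS2^{-3j/2}$. Here $\mathcal K_0$ is generated by $g_0$ and the $g_u$ with $u\in\Gamma_0$.

\emph{Step 3: summation.} Define $J\ge0$ by $2^J=(S/\epsilon)^{1/2}$. Cover $\mathcal K_j$ at radius $\epsilon2^{-|j-J|/2}$; these radii sum to at most $C\epsilon$. The corresponding $y$ in \eqref{eq:maurey} is at most $C2^{2(J-j)+|j-J|/2}$. Therefore
\[
\log N(C\epsilon,\mathcal H_x)\le C2^J\Big\{\sum_{j<J}2^{-3(J-j)/8}+\sum_{j\ge J}2^{-(j-J)/2}\Big\}\le C(S/\epsilon)^{1/2}.
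\]
Let $\mathcal H:=\bigcup_x\mathcal H_x$. Given $h\in\mathcal H_x$, let $x'\ge x$ be the next quantile of $M$ whose order is a multiple of $1/\lceil\epsilon^{-2}\rceil$. Setting $h$ to zero before $x'$ gives a member of $\mathcal H_{x'}$ within distance $\epsilon$ of $h$. There are at most $\lceil\epsilon^{-2}\rceil$ choices of $x'$. After rescaling $\epsilon$, we get $\log N(\epsilon,\mathcal H)\le C(S/\epsilon)^{1/2}$.

Finally, any $G=e^\psi\in\Flc$ can be written as
\[
G=\sum_{j\ge0}e^{-j-1}(e^{h_j}-1),\qquad h_j:=\min\{(\psi+j+1)_+,1\}.
\]
Each $h_j$ agrees on $\mathcal T$ with a member of $\mathcal H$, and the $j$th term is $e^{-j}$-Lipschitz in $h_j\in[0,1]$. Approximating $h_j$ within $\epsilon e^{j/2}$ approximates $G$ within $3\epsilon$. The total entropy is at most $\sum_jC(S/\epsilon)^{1/2}e^{-j/4}$, as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spaces}]
Consider the linear map that averages a function on $\mathcal E$, with weights $\lambda$, over outcomes with the same $(e^-,e^+)$. It produces a score, preserves $\langle\cdot,\nabla\theta\rangle$, and does not increase the supremum norm. It is therefore enough to find a space of arbitrary functions on $\mathcal E$, of dimension at most $8k$, that satisfies \eqref{eq:admissible}.

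(a) At most $4k$ pairs $(e^-,e^+)$ involve the root. The others consist of the blocks containing $t$ and $t+p$, where $p$ is the period. They form a chain in the coordinatewise order, so there are at most $4k$ of them. The space of all scores thus has dimension at most $8k$, and we take $a$ to be the average of $b$.

(b) Summation by parts gives
\[
\langle b,\nabla\theta\rangle=\frac1n\sum_{i=1}^n\sum_{j=1}^{m(i)}\theta(T_{ij})\{b(i,j)-b(i,j+1)\},
\]
where a function on blocks is evaluated at a time through the block containing it. For a block $v$, let $g(v)\in[-2,2]$ be the mean of $b(i,j)-b(i,j+1)$ over the inspections in $v$. Put $a(i,j):=\sum_{j'=j}^{m(i)}g(T_{ij'})$. Then $a(i,j)-a(i,j+1)=g(T_{ij})$, so \eqref{eq:admissible} holds with $B=2\max_im(i)$. As $a$ is linear in $g$, it lies in a fixed space of dimension at most $2k$.

(c) This is a form of the theorem of \citet{racke2008}, and we reproduce his duality argument. We use the following result of \citet{frt2004}, with auxiliary vertices removed as in \citet{gupta2001}. For every metric $\varrho$ on $q\ge2$ points, there is a random tree on these points such that, when each tree edge $\{u,v\}$ has length $\varrho(u,v)$, the expected tree distance between any two points is at most $C\log q$ times their $\varrho$-distance.

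A \emph{routing} consists of a tree on our vertex set and, for each tree edge, a simple path in the graph joining its endpoints. Paths may traverse edges in either direction. There are finitely many routings. A routing determines a walk from $o$ to each vertex $v$. Let $\gamma_v\in\mathbb Z^{\mathcal E}$ be its signed incidence vector, so that $\gamma_o=0$ and $\theta(v)=\sum_f\gamma_v(f)\nabla\theta(f)$. Define
\[
\mathrm{load}(f):=\frac1{\lambda(f)}\sum_e\lambda(e)|\gamma_{e^+}(f)-\gamma_{e^-}(f)|.
\]

Let $p$ be a strictly positive probability vector on $\mathcal E$. Give the edge $f$ length $p(f)/\lambda(f)$, and let $\varrho$ be the shortest-path metric. Take the random tree above and assign shortest paths to its edges. Then $\sum_f\{p(f)/\lambda(f)\}|\gamma_{e^+}(f)-\gamma_{e^-}(f)|$ is at most the tree distance from $e^-$ to $e^+$. With $B:=C\log(2k+1)$, it follows that
\[
\E\sum_fp(f)\,\mathrm{load}(f)\le B\sum_e\lambda(e)\varrho(e^-,e^+)\le B\sum_ep(e)=B.
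\]
By continuity, for every probability vector $p$ some routing has $\sum_fp(f)\,\mathrm{load}(f)\le B$. The minimax theorem now gives one random routing with $\E\,\mathrm{load}(f)\le B$ for all $f$. For this routing put $\bar\gamma_v:=\E\gamma_v$ and
\[
a(f):=\frac1{\lambda(f)}\sum_e\lambda(e)b(e)\{\bar\gamma_{e^+}(f)-\bar\gamma_{e^-}(f)\}.
\]
Then \eqref{eq:admissible} holds, and $a$ lies in the span of the at most $2k$ functions $\bar\gamma_v/\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:norming}]
Let $\Delta:=F-G$ and $u(e):=\Delta(I_e)$. For each block $v$, let $\theta(v)$ be the value of $\Delta$ at some point of $v$. The total variation of $\Delta$ is at most $2$, and each block that is not a single point has mass at most $1/k$. Hence $\int|\Delta-\theta|\,dM\le2/k$, and \eqref{eq:count} gives $\sum_e\lambda(e)|u(e)-\nabla\theta(e)|\le4\bar m/k$. Apply \eqref{eq:admissible} to $b=\sign(u)$. Then
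\[
\langle a,u\rangle=\langle b,u\rangle+\langle a-b,u-\nabla\theta\rangle\ge2d_n(F,G)-4(B+1)\bar m/k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:level}]
Under $G$, let $\eta_i:=Q_G^{-1/2}(\xi_i-\E\xi_i)$ and $\Sigma_i:=\Cov(\eta_i)$. Then $|\eta_i|^2\le4D$ by \eqref{eq:leverage}, and $\sum_i\Sigma_i\preceq nI$. The statistic $U(G)$ equals $n^{-1}|\sum_i\eta_i|^2$ minus its mean. The variables $|\eta_i|^2$ and $\eta_i^\top\eta_j$, $i<j$, are uncorrelated, so
\[
n^2\Var U(G)=\sum_i\Var|\eta_i|^2+2\sum_{i\ne j}\tr(\Sigma_i\Sigma_j)\le4D\cdot nD+2n^2D.
\]
If $F_0\in\Flc$, the infimum in \eqref{eq:test} is at most $U(F_0)$, and Chebyshev's inequality applies.
\end{proof}

The proof of Theorem \ref{thm:power} needs a maximal inequality.

\begin{lemma}\label{lem:max}
Let $\eta_1,\ldots,\eta_n$ be independent centred vectors in $\mathbb R^D$ with $|\eta_i|^2\le4D$ and $\sum_i\Cov(\eta_i)\preceq nI$. Let $(y_j)$ be countably many fixed nonzero vectors, and let $t_j\ge1$ satisfy $\sum_je^{-t_j}\le1$. Then
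\[
\E\sup_j\frac{|y_j^\top\sum_i\eta_i|}{|y_j|\,t_j^{1/2}}\le C(n+D\log D)^{1/2}.
\]
\end{lemma}
\begin{proof}
By symmetrization, at the cost of a factor $2$ we may multiply the $\eta_i$ by independent random signs. Let $\sigma^2$ be the largest eigenvalue of $\sum_i\eta_i\eta_i^\top$. Given the $\eta_i$, Hoeffding's inequality shows that the supremum exceeds $u\sigma$ with probability at most $2\sum_je^{-u^2t_j/2}\le2e^{1-u^2/2}$, for $u^2\ge2$. Its conditional mean is thus at most $C\sigma$. The matrix Chernoff bound \citep[Theorem 5.1.1]{tropp2015} gives $\E\sigma^2\le(e-1)n+4D\log D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Constants depend only on $\beta$ and $\gamma$. Write $F:=F_0$ and $r:=r_n$, and note that $r\ge(\bar m/n^2)^{1/5}$. Since $D\le16(n\bar m^2)^{2/5}$, we have $D/(nr)\le16(\bar m^3/n)^{1/5}\le16n^{-(1-3\gamma)/5}$. Also $B\le C\log n$. Therefore
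\begin{equation}\label{eq:sizes}
\bar m/k\le r,\qquad1\le nr^2,\qquad v_n^{1/2}\le Cnr^2,\qquad BD(\log n)/n\le Cr\le C.
\end{equation}
Put
\[
Q:=Q_F,\qquad Z:=\bar\xi-\mu_F,\qquad z:=Q^{-1}Z,\qquad\zeta:=\max_e|z^\top\xi(e)|.
\]

\emph{Step 1: a quadratic distance.} Fix $G$, and let $d_G:=d_n(F,G)$ and $\delta_G:=\mu_F-\mu_G$. For an outcome $e$ of subject $i$, let $\tilde\xi(e):=\xi(e)-\E_F\xi_i$. Define
\[
H_G:=\sum_e\{P_G(e)-P_F(e)\}_+\,\tilde\xi(e)\tilde\xi(e)^\top.
\]
A covariance matrix is dominated by the second moment about any point. Hence $V_G\preceq\sum_eP_G(e)\tilde\xi(e)\tilde\xi(e)^\top\preceq V_F+H_G$. The weights in $H_G$ sum to $d_G$, so
\begin{equation}\label{eq:H}
Q_G\preceq Q+H_G,\qquad x^\top H_Gx\le4d_G\max_e|x^\top\xi(e)|^2,\qquad\tr H_G\le4Dd_G.
\end{equation}
Define the nonrandom quantities
\[
w_G:=(Q+H_G)^{-1}\delta_G,\qquad\rho_G^2:=\delta_G^\top w_G=w_G^\top(Q+H_G)w_G.
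\]
Let $a=x^\top\xi$ be the score from Lemma \ref{lem:norming}. Then $|x|^2=\sum_e\nu(e)a(e)^2\le2B^2$, $x^\top V_Fx\le B^2$ and $x^\top H_Gx\le4B^2$. By the Cauchy--Schwarz inequality, $2d_G-8B\bar m/k\le x^\top\delta_G\le\sqrt7B\rho_G$. Thus
\begin{equation}\label{eq:drho}
d_G\le4B(\rho_G+r).
\end{equation}

\emph{Step 2: a deterministic lower bound for $U(G)$.} We have $\bar\xi-\mu_G=Z+\delta_G$. For every vector $u$, \eqref{eq:H} gives
\[
(Z+\delta_G)^\top Q_G^{-1}(Z+\delta_G)\ge2(Z+\delta_G)^\top u-u^\top(Q+H_G)u.
\]
Take $u=z+w_G/2$. The terms $Z^\top w_G$ cancel, and $u^\top H_Gu\le2z^\top H_Gz+w_G^\top H_Gw_G/2$. The right side is therefore at least
\[
Z^\top z+2\delta_G^\top z+\rho_G^2/2-2z^\top H_Gz.
\]
Next, $\tr(Q_G^{-1}V_G)=D-\tr Q_G^{-1}$, and $Q_G^{-1}\succeq(Q+H_G)^{-1}\succeq Q^{-1}-Q^{-1}H_GQ^{-1}$. Since $Q\succeq I$, this gives $\tr(Q_G^{-1}V_G)\le\tr(Q^{-1}V_F)+\tr H_G$. Combining these bounds with \eqref{eq:H}, we obtain
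\begin{equation}\label{eq:basic}
\frac{U(G)}n\ge\frac{U(F)}n+\frac{\rho_G^2}2-2|\delta_G^\top z|-d_G\Big(8\zeta^2+\frac{4D}n\Big).
\end{equation}

\emph{Step 3: the random terms.} We use four events, each of probability at least $1-\beta/4$. On the first, by Theorem \ref{thm:level} and \eqref{eq:sizes}, $U(F)/n\ge-Cr^2$. The others come from Lemma \ref{lem:max} and Markov's inequality. These show that, for any fixed family $(y_j,t_j)$ as in that lemma, with probability at least $1-\beta/4$,
\begin{equation}\label{eq:union}
|y_j^\top z|\le C(y_j^\top Q^{-1}y_j)^{1/2}(t_j/n)^{1/2}\le C|y_j|(t_j/n)^{1/2}\quad\text{for all }j.
\end{equation}

First apply \eqref{eq:union} to the at most $(2k+1)^2$ distinct vectors $\xi(e)$, with $t_j=C\log n$. This gives $\zeta^2\le CD(\log n)/n$. By \eqref{eq:sizes} and \eqref{eq:drho},
\begin{equation}\label{eq:small}
d_G(\zeta^2+D/n)\le Cr(\rho_G+r)\quad\text{for all }G.
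\end{equation}

Second, we chain. If $|x|=1$, then $\sum_e\lambda(e)(x^\top\xi(e))^2\le\bar m+1$. The Cauchy--Schwarz inequality and \eqref{eq:count} then give
\[
|\delta_G-\delta_{G'}|\le\{4\bar m(\bar m+1)\}^{1/2}\|G-G'\|_M\le3\bar m\|G-G'\|_M.
\]
By the definition of $r$, one of $(\bar mS/r)^{1/2}$ and $\bar m/r$ equals $nr^2$. Lemma \ref{lem:entropy} therefore provides, for each $j\ge0$, a Euclidean $2^{-j}r$-net of $\{\delta_G:G\in\Flc\}$ with at most $\exp(C2^jnr^2)$ points. Let $\delta_G^{(j)}$ be a point of this net nearest to $\delta_G$. The links $\delta_G^{(j+1)}-\delta_G^{(j)}$ have length at most $2^{1-j}r$, and there are at most $\exp(C2^jnr^2)$ of them. Apply \eqref{eq:union} to all links, taking $t$ to be a large multiple of $2^jnr^2$ at level $j$. We get
\begin{equation}\label{eq:chain}
|(\delta_G-\delta_G^{(0)})^\top z|\le C\sum_{j\ge0}2^{-j/2}r^2\le Cr^2\quad\text{for all }G\in\Flc.
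\end{equation}

Third, partition $\Flc$ according to the value of $\delta_G^{(0)}$. In each class choose a nonrandom representative $G'$ such that $\rho_{G'}\le\rho_G+r$ for all $G$ in the class. Write
\[
\delta_{G'}^\top z=(Qw_{G'})^\top z+w_{G'}^\top H_{G'}z.
\]
Apply \eqref{eq:union} to the vectors $Qw_{G'}$, with $t=Cnr^2$. Since $w_{G'}^\top Qw_{G'}\le\rho_{G'}^2$, the first term is at most $Cr\rho_{G'}$ in absolute value. By \eqref{eq:H} and \eqref{eq:small}, the second is at most
\[
\rho_{G'}(z^\top H_{G'}z)^{1/2}\le C\rho_{G'}\{r(\rho_{G'}+r)\}^{1/2}
\]
in absolute value. Using \eqref{eq:chain} for both $G$ and its representative, we conclude that
\begin{equation}\label{eq:linear}
|\delta_G^\top z|\le Cr^{1/2}(\rho_G+r)^{3/2}\quad\text{for all }G\in\Flc.
\end{equation}

\emph{Step 4: conclusion.} On the intersection of the four events, \eqref{eq:basic}, \eqref{eq:small}, \eqref{eq:linear} and Young's inequality give
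\[
U(G)/n\ge\rho_G^2/2-Cr^{1/2}(\rho_G+r)^{3/2}\ge\rho_G^2/4-Cr^2\quad\text{for all }G\in\Flc.
\]
Together with \eqref{eq:drho}, this proves \eqref{eq:main}. If $d_n(F,\Flc)\ge C_2Br$ with $C_2>C_1$, then \eqref{eq:main} forces $\inf_GU(G)\ge(C_2/C_1-1)^2nr^2$. By \eqref{eq:sizes}, this exceeds $(v_n/\alpha)^{1/2}$ when $C_2$ is large enough.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:thin}]
For each subject independently, draw $j$ uniformly from $\{1,\ldots,m(i)\}$, and keep only $j$ and the status at $T_{ij}$. The outcomes of subject $i$ are now the intervals $(0,T_{ij}]$ and $(T_{ij},\infty]$, to which we give weight $\lambda(e)=1/(nm(i))$. The subjects are still independent, and outcome $e$ still has probability $n\lambda(e)F(I_e)$. The identities \eqref{eq:count} hold with $1$ and $M_n$ in place of $\bar m$ and $M$. These are the only properties of the experiment used in the proofs of Lemma \ref{lem:norming} and Theorems \ref{thm:level} and \ref{thm:power}, and the proof of Lemma \ref{lem:entropy} applies to any finitely supported probability measure. Every edge meets the root, so the space of all scores has dimension at most $4k$ and is $1$-admissible. Finally, $d_n(F,G)$ becomes $\int|F-G|\,dM_n$.
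\end{proof}

\section{Appendix: Proofs for Sections \ref{sect:lower} and \ref{sect:inference}}\label{app:B}

\begin{proof}[Proof of Theorem \ref{thm:lower1}]
We use a random sign prior, as in \citet{ingster2003}. After enlarging $A$, the density of $F_*$ is at least $1/A$ within distance $1/A$ of $K$. By (R2), $F_*(I_e)\ge1/(A^2\bar m)$ whenever $I_e$ has an endpoint in $K$.

For a small constant $\vartheta>0$, divide $K$ into $q:=\lceil(n\bar m^2)^{2/5}/\vartheta\rceil$ cells of equal length $h$. Then $n^{3/4}h\to\infty$, and $\bar mh$ is of order $\vartheta(\bar m/n^2)^{1/5}$, which tends to zero. Let $\phi_j(t)$ be $1/A$ times the distance from $t$ to the complement of the $j$th cell. For $\sigma\in\{-1,1\}^q$, the function $F_\sigma:=F_*+\sum_j\sigma_j\phi_j$ is a distribution function. Draw $\sigma$ uniformly.

We first compare the mixture with $F_*$. Write $\phi=(\phi_1,\ldots,\phi_q)^\top$ and
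\[
\Gamma:=\sum_e\frac{\phi(I_e)\phi(I_e)^\top}{F_*(I_e)}=\sum_{i=1}^n\Gamma_i,
\]
where the sum is over outcomes with an endpoint in $K$, and $\Gamma_i$ collects those of subject $i$. Each $\phi(I_e)$ has at most two nonzero coordinates, so $\Gamma\preceq2\,\mathrm{diag}(\Gamma)$. By (R1), at most $2n\bar mAh$ outcomes have an endpoint in a given cell. Hence $\Gamma_{jj}\le Cn\bar m^2h^3$ and
\[
\tr\Gamma^2\le Cn^2\bar m^4h^5\le C\vartheta^5.
\]
Let $\sigma'$ be an independent copy of $\sigma$. The likelihood ratio of the mixture with respect to $F_*$ has second moment
\[
\E\prod_i(1+\sigma^\top\Gamma_i\sigma')\le\E\exp(\sigma^\top\Gamma\sigma')\le\det(I-\Gamma^2)^{-1/2}\le\exp(C\vartheta^5).
\]
The middle inequality follows on replacing $\sigma'$ and then $\sigma$ by standard Gaussian vectors, using $\cosh x\le e^{x^2/2}$. For small $\vartheta$, the total variation distance between the two laws of the data is thus at most $\eta/2$.

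We next show that $F_\sigma$ is usually far from $\Flc$. Fix $G$. If $R_e$ lies in cell $j$, then for large $n$ the point $L_e$ does not, by (R2). Averaging over $\sigma_j$ gives $\E|F_\sigma(I_e)-G(I_e)|\ge\phi_j(R_e)$. By (R1), the points of $K$ within $h/(4A^2|K|)$ of a cell boundary have mass at most $1/(2A)$. Consequently, for some $c_1>0$,
\[
\E\,d_n(F_\sigma,G)\ge\frac{\bar m}2\int\sum_j\phi_j\,dM\ge4c_1\bar mh.
\]
By \eqref{eq:compare} and (R1), changing one sign changes $d_n(F_\sigma,G)$ by at most $C\bar mh^2$. The bounded differences inequality shows that $d_n(F_\sigma,G)\le2c_1\bar mh$ has probability at most $e^{-c/h}$. By Lemma \ref{lem:entropy} and \eqref{eq:compare}, $\Flc$ contains a $c_1\bar mh$-net for $d_n$ of size at most $\exp(Ch^{-1/2})$. A union bound gives $d_n(F_\sigma,\Flc)\ge c_1\bar mh$ with probability tending to one. For large $n$, one such $\sigma$ must have $\E_{F_\sigma}\varphi\le\E_{F_*}\varphi+\eta$.
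\end{proof}

In the next two proofs we use $\Phi(x,y,z):=y^2-xz$. This function is Lipschitz on bounded sets, and it is nonnegative at the values of any $G\in\Flc$ at three equally spaced points.

\begin{proof}[Proof of Theorem \ref{thm:lower2}]
We may assume $\ell\le(nm^2)^{1/3}$, since $r(n,m,\ell)$ is constant for larger $\ell$. Then $r:=r(n,m,\ell)=(m\ell/n^2)^{1/5}$. We have $nr^2\ge\max(m,\ell,n^{1/5})$ and $r^{-2}\ge(n/m)^{2/3}\ge n^{4/9}$. Put $p:=\lceil nr^2/m\rceil$ and $q:=3pm$, so that $3nr^2\le q\le6nr^2$ and $p\le2n^{1/3}$.

\emph{Step 1: the scheme.} Let $t_j:=2^{j\ell/q}$ for $0\le j\le q$, and let $x_j:=(t_{j-1}+t_j)/2$. The \emph{anchors} $t_0,t_{3p},t_{6p},\ldots,t_q$ divide $(t_0,t_q]$ into $m$ \emph{panels}. Let $\mathcal J$ consist of the $pm$ indices $j=3pu+p+s$ with $0\le u<m$ and $1\le s\le p$. These correspond to the middle third of each panel.

Split the subjects as evenly as possible into $3p$ groups, three for each $s$. Every subject is inspected at all anchors and once inside each panel. In panel $u$, the three groups with label $s$ are inspected at $t_{j-1}$, $x_j$ and $t_j$, respectively, where $j=3pu+p+s$. Thus $m(i)=2m+1$.

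The measure $M$ is at most a constant times a sum of three measures, carried by the anchors, the $t_j$ and the $x_j$. Each puts mass $1/N$ on at most $N+1$ points of a geometric progression in $[1,2^\ell]$ with ratio $2^{\ell/N}$, where $N$ is $m$ or $q$. We bound the sum in \eqref{eq:S} for such a measure and any $x\ge1$. If $N\le\ell$, it is at most $CN^{2/3}\le C\ell^{2/3}$. If $N>\ell$, the intervals with $2^j\le cx\ell/N$ together contain at most one point. Each of the others has mass at most $C\ell^{-1}\min(1,2^j/x)$, and is empty when $j\ge\ell$. The sum is again at most $C\ell^{2/3}$. By subadditivity of the cube root, $S\le C\ell$.

\emph{Step 2: the priors.} Let $b:=c_0\ell/q^2$ for a small universal constant $c_0$. Then $mb$ lies between $c_0r/36$ and $c_0r/9$. Let $\theta_j\in[-b,b]$ for $j\in\mathcal J$, and $\theta_j=0$ otherwise. Define $F_\theta$ by
\[
F_\theta(t_j):=e^{-2+j/q},\qquad F_\theta(x_j):=(1+\theta_j)\,e^{-2+(j-1/2)/q},
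\]
with $\log F_\theta$ linear between these points. Set $F_\theta=0$ before $t_0$, and continue the last linear piece of $\log F_\theta$ until it reaches zero. On the two halves of $[t_{j-1},t_j]$, the slopes of $\log F_\theta$ are
\[
s_j\{1\pm2q\log(1+\theta_j)\},\qquad s_j:=\frac1{q(t_j-t_{j-1})},\qquad\frac{s_{j+1}}{s_j}=2^{-\ell/q}\le1-\frac{\ell}{2q}.
\]
For $c_0\le1/8$, every $F_\theta$ is therefore a distribution function, and $F_\theta\in\Flc$ when all $\theta_j\ge0$.

We use a lemma of \citet{juditsky2002}, as stated in the proof of Theorem 3.6 of \citet{blanchard2018}, with the sign reversed. For every integer $\kappa\ge1$, there are probability measures $\nu_0$ on $[0,b]$ and $\nu_1$ on $[0,b]\cup\{-b/(4\kappa^2)\}$ whose first $\kappa$ moments agree, and such that $\nu_1$ gives mass at least $1/2$ to the negative point. Take $\kappa:=\lceil2\log_2n\rceil$. Draw the $\theta_j$, $j\in\mathcal J$, independently from $\nu_0$ under the null prior and from $\nu_1$ under the alternative prior.

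\emph{Step 3: the mixtures are close.} Condition on the positions of all $X_i$ relative to the anchors, whose law does not depend on $\theta$. The remaining data are independent binary variables. Those that depend on $\theta_j$ come from the $N_j$ subjects who are inspected at $x_j$ and whose event lies in the panel of $x_j$.

Each panel has probability of order $1/m$, so $N_j$ is binomial with mean at most $Cn/(pm)\le Cr^{-2}$. By Bernstein's inequality, all $N_j$ are at most $Cr^{-2}$ with probability $1-o(1)$, uniformly in $m$ and $\ell$. The success probability of these $N_j$ variables is affine in $\theta_j$, with slope at most $Cm$. At $\theta_j=0$ it is bounded away from $0$ and $1$, because $j$ is in the middle third of its panel. Their likelihood ratios with respect to $\theta_j=0$, at two values $\theta$ and $\theta'$, thus have inner product $(1+\chi_j\theta\theta')^{N_j}$, where $0\le\chi_j\le Cm^2$.

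Choose $c_0$ so small that $N_j\chi_jb^2\le1/4$ on the event above. The squared $L_2$ distance between the two mixed likelihood ratios is then
\[
\sum_{s>\kappa}\binom{N_j}{s}\chi_j^s\Big\{\int\theta^s\,d(\nu_0-\nu_1)\Big\}^2\le4\sum_{s>\kappa}4^{-s}\le C4^{-\kappa}.
\]
The conditional mixtures are products over $j$. Hence the two laws of the full data are within total variation distance $Cq2^{-\kappa}+o(1)=o(1)$.

\emph{Step 4: separation.} Under the alternative prior, with probability $1-o(1)$, at least $pm/3$ indices have $\theta_j=-b/(4\kappa^2)$. Fix such a $\theta$, such an index $j$, and $G\in\Flc$. Put $\Delta:=G-F_\theta$ and $d:=d_n(F_\theta,G)$. Let $t$ be the left anchor of the panel of $j$. All subjects are inspected at $t$, so $|\Delta(t)|\le d$.

Let $(x,y,z)$ be the values of $F_\theta$ at $(t_{j-1},x_j,t_j)$. Then $\Phi(x,y,z)\le-cb/\kappa^2$ and $|2y-x-z|\le C(b+q^{-2})\le Cb$. Adding $\Delta(t)$ to all three arguments changes $\Phi$ by exactly $\Delta(t)(2y-x-z)$. If $d\le c_1/\kappa^2$ for a small $c_1$, the shifted value is still at most $-cb/(2\kappa^2)$. Since $\Phi$ is nonnegative at the values of $G$,
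\[
|\Delta(t_{j-1})-\Delta(t)|+|\Delta(x_j)-\Delta(t)|+|\Delta(t_j)-\Delta(t)|\ge cb/\kappa^2.
\]
Each term on the left is $|\Delta(I_e)|$ for one outcome of every subject in a group of size at least $n/(6p)$. Different $j$ involve different outcomes. Summing over $j$ gives $d\ge cmb/\kappa^2\ge cr/\kappa^2$. This bound also holds when $d>c_1/\kappa^2$, because $r\le1$. Together with Step 3, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lr}]
Write $T_i:=T_{i1}$, and let $Y_i$ be the indicator of $X_i\le T_i$. We first bound $c_n$ from below, using the log-concave function $F_*(t)=t/3$ on $[0,3]$. Put $\varepsilon_i:=(Y_i-F_*(T_i))/\{F_*(T_i)(1-F_*(T_i))\}$. Under $F_*$, these variables are centred and $1\le|\varepsilon_i|\le3$. With $\Delta_i:=(G-F_*)(T_i)$,
\[
l(G)-l(F_*)=\sum_i\log(1+\varepsilon_i\Delta_i)\le\sum_i\varepsilon_i\Delta_i-\frac n6\|G-F_*\|_M^2,
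\]
because $\log(1+x)\le x-x^2/6$ on $[-1,2]$. Here $S$ is bounded. Let $r:=n^{-2/5}$. Chaining as in \eqref{eq:chain}, with Lemma \ref{lem:entropy} and Hoeffding's inequality, and a union bound over the coarsest net give
\[
\sum_i\varepsilon_i\Delta_i\le O_p(1)\,nr(\|G-F_*\|_M+r)
\]
uniformly over $\Flc$. Hence $\sup_{\Flc}l-l(F_*)=O_p(n^{1/5})$.

Divide $[1,2]$ into $\lceil n^{1/3}\rceil$ cells of equal length $h$, and let $\phi_j$ be the distance to the complement of cell $j$. The variables $Z_j:=\sum_i\varepsilon_i\phi_j(T_i)$ are independent. Their variances are bounded away from zero and their fourth moments are bounded. Thus $\sum_j|Z_j|\ge c_1n^{1/3}$ with probability tending to one. For $0<c\le1/3$, the function $G:=F_*+c\sum_j\sign(Z_j)\phi_j$ is a distribution function. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
l(G)-l(F_*)\ge c\sum_j|Z_j|-9c^2nh^2.
\]
Taking $c$ small, we find that $\Lambda_n>c_2n^{1/3}$ with probability tending to one under $F_*$, for some $c_2>0$. Therefore $c_n\ge c_2n^{1/3}$ for large $n$.

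Now let $F_n$ equal $1/2$ on $[1,3/2)$ and $1/2+\delta_n$ on $[3/2,2]$. Put $g:=\lfloor n/3\rfloor$. For $g<i<n/2$ and large $n$, the triples $(T_{i-g},T_i,T_{i+g})$ are disjoint, and $\Phi$ equals $-\delta_n/2$ at the corresponding values of $F_n$. Hence $d_n(F_n,\Flc)\ge c\delta_n$, and we take $\delta_n:=\epsilon_n/c$.

On the inspection times, the constant $1/2$ is a limit of members of $\Flc$, so $\sup_{\Flc}l\ge-n\log2$. Let $y_i:=2Y_i-1$, and let $\Pi$ be the Euclidean projection onto nondecreasing vectors. Then $x:=\Pi y$ has entries $2\hat F_{un}(T_i)-1$ \citep{groeneboom1992}. Under $F_n$,
\[
\Lambda_n\le\sum_i\log(1+x_iy_i)\le x^\top y=|x|^2\le2|\Pi(y-\E y)|^2+8n\delta_n^2.
\]
By the max--min formula for $\Pi$ and Hoeffding's inequality, with probability tending to one the $i$th entry of $\Pi(y-\E y)$ has square at most $C(\log n)/\min(i,n+1-i)$ for all $i$. It follows that $\Lambda_n=O_p((\log n)^2+n\delta_n^2)=o_p(n^{1/3})$, and the power tends to zero.
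\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ball}]
Part (a) follows from \eqref{eq:main} and the triangle inequality. For (b), take $G=F_0$ in the infimum. By Theorem \ref{thm:level} and \eqref{eq:sizes}, $\E(U(F_0)_+/n)^{1/2}\le v_n^{1/4}n^{-1/2}\le Cr_n$.

For (c), let $\varphi$ indicate that the confidence set contains some $F$ with $d_n(F,\Flc)\ge c(\bar m/n^2)^{1/5}$. Then $\E_F\varphi\ge1-\beta$ for all such $F$, so $\E_{F_*}\varphi\ge1-\beta-\eta$ by Theorem \ref{thm:lower1}. Under $F_*$, the set also contains $F_*$ with probability at least $1-\beta$.
\end{proof}

\end{document}
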